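# A Short Proof of the Leader-following Consensus Criterion over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical single-input linear agents $(A,b)$ over a finite field $\mathbb F_p$ are considered, with $A$ not nilpotent. Xu and Hong proved that, on an acyclic follower graph, a common static gain achieves leader-following consensus if and only if $(A,b)$ is stabilizable and all followers have the same nonzero weighted in-degree. A short, self-contained proof of this theorem is given, with no canonical form and no block matrices. The same lemmas yield a criterion for these agents on an arbitrary fixed directed graph.

## I. Introduction

Finite fields provide a model for agents that can store and transmit only finitely many symbols. Controllability and observability of such networks were studied in [10], and consensus of scalar agents was characterized in [8]. Xu and Hong [12] treated higher-order single-input agents that track an autonomous leader. For a non-nilpotent system matrix and an acyclic follower graph, their main theorem [12, Theorem 4.5] reduces consensus to stabilizability and a condition on the in-degrees.

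Later work has addressed time delays [5], synchronization [7], and criteria based on the transition graph or the characteristic polynomial of the whole network [6], [13]. Closest to our setting is [2], which gives a sufficient condition for identical linear agents to synchronize on graphs that may have cycles. Both [12] and [2] bring the Kronecker-product matrix of the network to block triangular form, and both obtain the gain from the controllability decomposition and the control companion form. In [12] this canonical form is quoted from [9] and is used in both directions of the proof.

Our aim is to prove the theorem of Xu and Hong, at full strength, without these tools. After an induction along the graph, two observations suffice.

- The characteristic polynomial of $A-tbK$ is affine in $t$. If $A$ is not nilpotent, at most one in-degree $t$ can therefore work with a given gain $K$.
- If $(A,b)$ is stabilizable, a gain that fails to bring every state to zero can be improved by redefining it on one vector. A best gain therefore brings every state to zero.

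Only elementary linear algebra is assumed. In particular, the existence of a stabilizing gain is proved rather than quoted.

Both observations have classical roots. The first is the rank-one determinant identity familiar from single-input pole placement [3]. The second is an extremal version of deadbeat design by working backwards from the origin, which goes back to Kalman [4]. Reading a feedback off an open-loop trajectory is also the idea of Hautus's proof of Heymann's lemma [1]. Our contribution is the resulting short proof of the consensus theorem, together with the extension in Theorem 4.6.

Sections II and III fix the notation and the problem. Section IV contains the proof, two by-products and an example, and Section V concludes.

## II. Preliminaries

### A. Finite Field

Throughout, $p$ is a prime, and arithmetic is in $\mathbb F_p$ unless an extension field is mentioned. For an $n\times n$ matrix $M$ over any field, the following standard descriptions of *nilpotency* are equivalent: every vector is annihilated by some power of $M$; $M^n=0$; $\det(\lambda I-M)=\lambda^n$. Here $\lambda$ is an indeterminate.

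### B. Linear System over Finite Field

Let $A\in\mathbb F_p^{n\times n}$ and $b\in\mathbb F_p^{n}$, and consider $x(k+1)=Ax(k)+bu(k)$. The controllable subspace
$$R=\operatorname{span}\{b,Ab,\dots,A^{n-1}b\}$$
is $A$-invariant by the Cayley–Hamilton theorem. The *uncontrollable part* of the system is the map induced by $A$ on $\mathbb F_p^n/R$. Its matrix is called $A^{uc}$ in [12].

**Definition 2.1** ([12]). The pair $(A,b)$ is *stabilizable* if its uncontrollable part is nilpotent, that is, if $A^nx\in R$ for all $x$.

The state at time $n$ is
$$x(n)=A^nx(0)+\sum_{k=0}^{n-1}u(k)A^{n-1-k}b,$$
and the sum ranges over $R$ as the inputs vary. Thus *$(A,b)$ is stabilizable exactly when every state can be steered to $0$ in $n$ steps.*

### C. Graph Theory

In a weighted directed graph, an edge $(j,i)$ means that agent $i$ hears agent $j$. Its weight is $a_{ij}\in\mathbb F_p$, and $a_{ij}=0$ when the edge is absent. A *directed acyclic graph* (DAG) has no directed cycle, and in particular no loop. Its vertices can be numbered so that every edge goes from a smaller number to a larger one.

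## III. Problem Statement

There is one leader, labelled $0$, and there are $N\ge1$ followers. Their states in $\mathbb F_p^n$ satisfy
$$x_0(k+1)=Ax_0(k),\qquad x_i(k+1)=Ax_i(k)+bu_i(k),\quad i=1,\dots,N. \tag{1}$$
The followers share a gain $K\in\mathbb F_p^{1\times n}$ and apply
$$u_i(k)=K\sum_{j=0}^Na_{ij}\bigl(x_j(k)-x_i(k)\bigr). \tag{2}$$
We write $\bar{\mathcal G}$ for the subgraph induced by the followers. The *in-degree* of follower $i$ is $d_i=\sum_{j=0}^Na_{ij}\in\mathbb F_p$, which includes the weight of the edge from the leader.

**Definition 3.1.** The gain $K$ *achieves consensus* if, for every choice of initial states in (1)–(2), we have $x_i(k)=x_0(k)$ for all $i$ and all sufficiently large $k$.

The problem is to decide when such a gain exists. For nilpotent $A$ the gain $K=0$ always works, so only non-nilpotent $A$ is of interest.

## IV. Consensus Conditions

By (1) and (2), the errors $\delta_i=x_i-x_0$ satisfy
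$$\delta_i(k+1)=(A-d_ibK)\,\delta_i(k)+\sum_{j=1}^Na_{ij}\,bK\delta_j(k). \tag{3}$$
The initial errors are arbitrary, and consensus means that all errors eventually vanish. The first lemma is the statement of [12, Lemma 4.1], which we prove directly by the usual cascade argument.

**Lemma 4.1.** *Let $\bar{\mathcal G}$ be a DAG. A gain $K$ achieves consensus if and only if $A-d_ibK$ is nilpotent for every follower $i$.*

**Proof.** Number the followers so that only terms with $j<i$ occur in the sum in (3).

If all $A-d_ibK$ are nilpotent, then $\delta_i(k)=0$ for $k\ge in$, by induction on $i$. Indeed, the sum vanishes from time $(i-1)n$ on, and $n$ further steps annihilate $\delta_i$.

Conversely, fix $i$ and take $\delta_j(0)=0$ for $j<i$. These errors stay zero, so $\delta_i(k)=(A-d_ibK)^k\delta_i(0)$. Consensus makes this eventually zero for every $\delta_i(0)$. $\square$

### A. Lemmas on Nilpotent Matrices

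**Lemma 4.2.** *Suppose that $A$ is not nilpotent, and fix $K\in\mathbb F_p^{1\times n}$. Then $A-tbK$ is nilpotent for at most one scalar $t$, even if $t$ ranges over an extension field. Such a $t$ is a nonzero element of $\mathbb F_p$.*

**Proof.** Column $j$ of $\lambda I-A+tbK$ is column $j$ of $\lambda I-A$ plus $tK_jb$. Expand the determinant by linearity in each column. Every term in which two columns are multiples of $b$ vanishes, so
$$\det(\lambda I-A+tbK)=\det(\lambda I-A)+t\,q(\lambda)$$
for some $q\in\mathbb F_p[\lambda]$ independent of $t$. Hence $A-tbK$ is nilpotent exactly when
$$t\,q(\lambda)=\lambda^n-\det(\lambda I-A).$$
The right side is a nonzero polynomial over $\mathbb F_p$, since $A$ is not nilpotent. So $t$ must be its leading coefficient divided by that of $q$. $\square$

**Lemma 4.3.** *The pair $(A,b)$ is stabilizable if and only if $A-bK$ is nilpotent for some $K\in\mathbb F_p^{1\times n}$.*

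**Proof.** If $A-bK$ is nilpotent, then $u=-Kx$ steers every state to $0$ in $n$ steps.

Conversely, let $(A,b)$ be stabilizable. Let $W_K$ be the subspace of vectors annihilated by some power of $A-bK$. It is invariant under $A-bK$. Choose $K$ with $\dim W_K$ maximal.

Suppose that some state lies outside $W_K$. Steer it to $0$, and let $v$ be the last state on the way that lies outside $W_K$. Then $Av+bu\in W_K$ for some input $u$. Since $v\notin W_K$, there is a linear functional $K'$ with
$$K'=K\ \text{ on } W_K,\qquad K'v=-u.$$
Now $A-bK'$ agrees with $A-bK$ on $W_K$ and sends $v$ into $W_K$. So $W_{K'}$ contains both $W_K$ and $v$, contradicting maximality. Therefore $W_K=\mathbb F_p^n$. $\square$

### B. Theorems

**Theorem 4.4** (Xu and Hong [12, Theorem 4.5]). *Let $\bar{\mathcal G}$ be a DAG and let $A$ be non-nilpotent. Some gain $K$ achieves consensus in (1)–(2) if and only if*

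*(i) $(A,b)$ is stabilizable, and*

*(ii) $d_1=\dots=d_N=d$ for some nonzero $d\in\mathbb F_p$.*

**Proof.** *Necessity:* By Lemma 4.1, every $A-d_ibK$ is nilpotent. Lemma 4.3, with the gain $d_1K$, gives (i). Lemma 4.2 gives (ii).

*Sufficiency:* By Lemma 4.3, there is $K_0$ with $A-bK_0$ nilpotent. For $K=d^{-1}K_0$, every $A-d_ibK$ equals $A-bK_0$, so Lemma 4.1 gives consensus. $\square$

This completes the proof of the main theorem. We next record two by-products.

**Remark 4.5.** The induction in Lemma 4.1 does not need the weights in the sum in (3) to be constant. Let $(A,b)$ be stabilizable, and let the graph vary with time. Suppose that, from time $k_0$ on, the union of the follower graphs is a DAG and all follower in-degrees equal a fixed $d\ne0$. Then one numbering serves at all times $k\ge k_0$, and $K=d^{-1}K_0$ makes all errors vanish from time $k_0+nN$ on. This recovers the switching result [12, Theorem 4.8] without the lemma on products of block matrices used there.

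General graphs were left for future work in [12]. For a fixed graph, put
$$H=\operatorname{diag}(d_1,\dots,d_N)-(a_{ij})_{i,j=1}^N .$$
The sufficiency part of the next theorem is a leader-following version of [2, Theorem 2]; see also [11, Theorem 2] over the reals. Lemma 4.2 supplies the converse for single-input agents.

**Theorem 4.6.** *Let $A$ be non-nilpotent and let the graph be fixed, with cycles allowed. Some gain $K$ achieves consensus in (1)–(2) if and only if $(A,b)$ is stabilizable and $H-dI$ is nilpotent for some nonzero $d\in\mathbb F_p$.*

**Proof.** For a row vector $w$ of length $N$, possibly over an extension field, let $z_w=\sum_iw_i\delta_i$. By (3),
$$z_w(k+1)=Az_w(k)-bKz_{wH}(k). \tag{4}$$

*Necessity:* Let $t$ be an eigenvalue of $H$ in the algebraic closure of $\mathbb F_p$. Choose $w$ with $wH=tw$ and with $w_i=1$ for some $i$. Start from $\delta_i(0)=x\in\mathbb F_p^n$, with all other errors zero. By (4), $z_w(k)=(A-tbK)^kx$, and consensus makes this eventually zero. Letting $x$ run through the standard basis shows that $A-tbK$ is nilpotent.

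By Lemma 4.2, all eigenvalues of $H$ therefore equal one nonzero $d\in\mathbb F_p$, so $H-dI$ is nilpotent. Lemma 4.3, with the gain $dK$, gives stabilizability.

*Sufficiency:* By Lemma 4.3, choose $K$ with $A-dbK$ nilpotent. With $E=H-dI$, equation (4) reads
$$z_w(k+1)=(A-dbK)z_w(k)-bKz_{wE}(k).$$
We claim that $wE^r=0$ implies $z_w(k)=0$ for $k\ge rn$. This is trivial for $r=0$. For $r\ge1$, the last term vanishes from time $(r-1)n$ on by induction, and $n$ further steps annihilate $z_w$. Since $E^N=0$, taking $w$ to be each unit vector shows that all errors vanish from time $nN$ on. $\square$

### C. Example

Over $\mathbb F_3$, let
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.$$
The inputs $-1,1$ produce the trajectory $(1,0)^T\to(1,-1)^T\to0$. Reading it backwards, as in Lemma 4.3, we set $K(1,-1)^T=-1$ and $K(1,0)^T=1$. This gives $K=(1,2)$ and
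$$\det(\lambda I-A+tbK)=(\lambda-1)^2+t(2\lambda-1),$$
which equals $\lambda^2$ only for $t=1$.

Take two followers, with all unlisted weights zero. For $a_{10}=1$ and $a_{20}=a_{21}=2$, the follower graph is a DAG and $d_1=d_2=1$, so $K$ achieves consensus.

For $a_{10}=a_{12}=a_{20}=1$ and $a_{21}=2$, the followers form a cycle, with $d_1=2$ and $d_2=0$. Here
$$H-I=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$$
is nilpotent, so the same $K$ achieves consensus by the proof of Theorem 4.6. Thus condition (ii) is no longer necessary once cycles are allowed.

## V. Conclusions

The consensus theorem of Xu and Hong follows from an induction along the graph, a rank-one determinant expansion and a maximal choice of gain. The same arguments give their sufficient condition for switching graphs, and a criterion for non-nilpotent single-input agents on any fixed graph. The proof of necessity relies on $bK$ having rank at most one, and no necessary condition for agents with several inputs is claimed.
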